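\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools,times}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Wavelet Density Estimation for Spatial Data with One Moment Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short and elementary proof of Krebs' theorem on the rate of
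convergence of the hard thresholded wavelet density estimator for strongly
mixing random fields. The proof covers the whole range of Besov parameters and
losses, nonisotropic wavelets and densities with unbounded support. It rests on
one moment inequality, which we obtain by multiplying out a power of a sum of
blocks. No exponential inequality for dependent variables, Rosenthal inequality
or coupling is used. The same argument applies to the linear estimator, to soft
thresholding and to arbitrary finite sets of sites.\medskip\\
\noindent{\bf Keywords:} Besov spaces; Density estimation; Moment inequalities;
Random fields; Strong mixing; Wavelet thresholding

\noindent{\bf MSC 2010:} Primary: 62G07; Secondary: 60E15; 60G60
\end{abstract}

This article revisits the estimation of the marginal density of a random field
by wavelet methods. For independent observations, the rates over Besov classes
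are due to \citet{KP} for the linear estimator and to \citet{DJKP} for the
thresholding estimator. Time series are treated by \citet{TV} under
$\beta$-mixing and by \citet{GW} under covariance conditions. \citet{Li} obtains
$L^2$-rates for real-valued, strongly mixing random fields.

\citet{Krebs} extends the theory to $\R^d$-valued fields, general dilation
matrices, all $L^r$-losses with $1\le r<\infty$ and unbounded supports. His main
result is Theorem~2.4 of that article, on hard thresholding. Its proof adapts an
exponential inequality from \citet[Lemma~4.6]{Li}, integrates it to obtain
moments, and adds three summation bounds for variances. These tools are then
applied to a four-term decomposition of the thresholding error. The proof of
\citet{GW} for time series similarly imports both a moment inequality and a
Bernstein inequality for dependent sums.

We show that a single estimate, Proposition~\ref{Key}, does all of this work and
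can be proved directly. For a sample of size $n$, thresholding only requires
moments of order $O(\ln n)$. Multiplying out such a moment produces
$\exp(O(\ln^2n))$ products. For blocks at distance $\ln^4n$, the expectation of
each product factorizes up to an error $\exp(-c\ln^4n)$. So we can simply add up
these errors and treat the blocks as independent. The resulting estimate bounds
the linear part of the estimator when the order is $r$, and the noise which
survives thresholding at level $j$ when the order is proportional to $j$.

The individual devices have precedents. The partition of the lattice into $2^N$
families of blocks is standard; see \citet{Tran} and \citet{VKF}. Expanding an
even moment and splitting the products with a covariance inequality is familiar
from \citet{DL}; see \citet{BB} for moment bounds over arbitrary sets of sites.
Playing a bound on the joint densities against the decay of dependence is also
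standard, and is done in \citet{GW} and \citet{Krebs}. The pointwise inequality
\eqref{Scalar} is a variant of one due to \citet{DJ}, and the computations with
Besov norms are those of \citet{DJKP}. Our contribution is the reduction to
Proposition~\ref{Key} together with its direct proof.

The article is arranged as follows. Section~\ref{SecNotation} fixes the setting,
Section~\ref{SecResults} states the theorems and Section~\ref{SecProofs} deduces
them from the moment inequality. Appendix~\ref{AppMoments} proves that
inequality. Appendix~\ref{AppTails} relaxes the tail condition for the linear
estimator; the main theorem does not depend on it.

\section{Notation and Definitions}\label{SecNotation}

We describe in turn the wavelets, the densities, the random field and the
estimators.

Let $M$ be an integer $d\times d$ matrix whose eigenvalues have modulus greater
than one, and put $m\coloneqq|\det M|\ge2$. Let $\Psi_0$ be the father wavelet
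and $\Psi_1,\dots,\Psi_{m-1}$ the mother wavelets of a multiresolution analysis
with dilation $M$. They are assumed to be bounded and supported in $[0,L]^d$ for
an integer $L$. Write $\Psi_{k,j,\gamma}\coloneqq m^{j/2}\Psi_k(M^j\cdot-\gamma)$
for $j\ge0$ and $\gamma\in\Z^d$. Thus, for each $j_0\ge0$, the
$\Psi_{0,j_0,\gamma}$ and the $\Psi_{k,j,\gamma}$ with $k\ge1$, $j\ge j_0$ form
an orthonormal basis of $L^2(\R^d)$.

The coefficients of $f$ are $\upsilon_{k,j,\gamma}\coloneqq\int f\,\Psi_{k,j,\gamma}$,
and $P_jf\coloneqq\sum_\gamma\upsilon_{0,j,\gamma}\Psi_{0,j,\gamma}$. For a Borel
set $A$, the class $F_{s,p,q}(K,A)$ consists of the probability densities which
are supported in $A$, are represented by their wavelet series and satisfy
\[
\norm{\upsilon_{0,0,\cdot}}_{\ell^p}
+\Big(\sum_{k=1}^{m-1}\sum_{j\ge0}m^{j(s+1/2-1/p)q}
\norm{\upsilon_{k,j,\cdot}}_{\ell^p}^q\Big)^{1/q}\le K,
\]
with a supremum if $q=\infty$. We only use the consequence
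\begin{equation}\label{Besov}
\norm{\upsilon_{0,0,\cdot}}_{\ell^p}\le K,\qquad
\norm{\upsilon_{k,j,\cdot}}_{\ell^p}\le Km^{-j(s+1/2-1/p)}\quad(k\ge1,\ j\ge0).
\end{equation}

Let $Z=\{Z(t):t\in\Z^N\}$ be an $\R^d$-valued random field and let $\cF(J)$ be
the $\sigma$-algebra generated by $\{Z(t):t\in J\}$. The mixing coefficient
$\alpha_Z(\ell)$ is the supremum of $|\p(B\cap B')-\p(B)\p(B')|$ over
$B\in\cF(J)$, $B'\in\cF(J')$ and all $J,J'\subseteq\Z^N$ at distance at least
$\ell$ in the maximum norm. If $U$ and $W$ are bounded and measurable with
respect to two such $\sigma$-algebras, we have the classical inequality
\begin{equation}\label{Cov}
|\Cov(U,W)|\le4\,\alpha_Z(\ell)\,\norm{U}_\infty\norm{W}_\infty .
\end{equation}
Indeed, $\Cov(U,W)$ is the integral of $\Cov(\ind{U>x},\ind{W>y})$ over
$|x|\le\norm{U}_\infty$, $|y|\le\norm{W}_\infty$.

\begin{condition}\label{Cond}
Let $a$ be a positive integer. All $Z(t)$ have the same density $f$, and:
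\begin{enumerate}
\item[\rm(1)] $\alpha_Z(\ell)\le c_0e^{-c_1\ell}$ for all $\ell\ge1$, where $c_0,c_1>0$.
\item[\rm(2)] For $t\ne t'$ the pair $(Z(t),Z(t'))$ has a density $f_{t,t'}$ with
$|f_{t,t'}(x,y)-f(x)f(y)|\le h_0$.
\item[\rm(3)] $f\le h$ a.e.\ for a bounded, radial and non-increasing function
$h$ with $\int h^{1/(2a)}<\infty$.
\end{enumerate}
\end{condition}

Since $h$ is bounded, the condition becomes weaker as $a$ decreases.
Condition~1.4 of \citet{Krebs} implies it with the same $a$: his bound in (2) is
$\tilde h(x)\tilde h(y)$ with $\tilde h$ bounded, so we can take
$h_0=\norm{\tilde h}_\infty^2$.

We observe $Z$ on an arbitrary finite set $I\subseteq\Z^N$ with $n\ge2$ elements.
The empirical coefficients and their normalized errors are
\[
\hat\upsilon_{k,j,\gamma}\coloneqq\frac1n\sum_{t\in I}\Psi_{k,j,\gamma}(Z(t)),
\qquad
\xi_{k,j,\gamma}\coloneqq\sqrt n\,(\hat\upsilon_{k,j,\gamma}-\upsilon_{k,j,\gamma}).
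\]
With $\eta_\lambda(y)\coloneqq y\,\ind{|y|>\lambda}$, the linear and the hard
thresholding estimator are
\[
\tilde P_jf\coloneqq\sum_\gamma\hat\upsilon_{0,j,\gamma}\Psi_{0,j,\gamma},\qquad
\tilde Q_{j_0,j_1}f\coloneqq\tilde P_{j_0}f+\sum_{k=1}^{m-1}\sum_{j=j_0}^{j_1-1}
\sum_\gamma\eta_{\lambda_j}(\hat\upsilon_{k,j,\gamma})\Psi_{k,j,\gamma}.
\]
We measure a random function $G$ by the norm
$\cR(G)\coloneqq(\E\int_{\R^d}|G|^r)^{1/r}$, and write $m^j\simeq y$ if
$m^j\le y<m^{j+1}$. Our $r$, $m$ and $n$ are the $p'$, $|M|$ and $|I_n|$ of
\citet{Krebs}.

\section{Linear and hard thresholded estimators}\label{SecResults}

Throughout, $r\in[1,\infty)$, $p,q\in[1,\infty]$, $s>1/p$ and
$f\in F_{s,p,q}(K,A)$, where $A$ is bounded if $r<p$. Put
\[
s'\coloneqq s-\Big(\frac1p-\frac1r\Big)^+,\qquad
\epsilon\coloneqq sp-\frac{r-p}2,\qquad
\alpha\coloneqq\begin{cases}s/(2s+1)&\text{if }\epsilon\ge0,\\
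s'/(2s+1-2/p)&\text{if }\epsilon<0.\end{cases}
\]
Constants $C$ may depend on the wavelets, on $M,N,c_0,c_1,h_0,h$, on
$s,p,r,K,A$ and on the threshold constant $K_0$. They do not depend on $I$ or on
$k,j,\gamma$, nor on $f$ and $Z$ in any other way. The same convention applies
to the phrase ``for large $n$''.

\begin{theorem}[The linear estimator]\label{ThmLinear}
Assume Condition~\ref{Cond} with $a=1$ and let $m^j\simeq n^{1/(2s'+1)}$. Then
\[
\cR(f-\tilde P_jf)\le Cn^{-s'/(2s'+1)}.
\]
If $A$ is bounded, Condition~\ref{Cond}~(3) can be dropped, and the bound is
uniform over $f\in F_{s,p,q}(K,A)$ and over all fields satisfying (1) and (2).
\end{theorem}

The main theorem involves the constant $\tau$ of Lemma~\ref{LemHigh}. It depends
only on the wavelets, $N$, $c_0$, $c_1$, $h_0$ and $\norm h_\infty$.

\begin{theorem}[The hard thresholding estimator]\label{ThmHard}
Assume Condition~\ref{Cond} with $a=2$. Let
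\[
m^{j_0}\simeq n^{1-2\alpha},\qquad m^{j_1}\simeq n^{\alpha/s'},\qquad
\lambda_j\coloneqq K_0\sqrt{j/n},\quad\text{where }K_0\ge8\tau\sqrt{r\ln m}.
\]
Then
\[
\cR(f-\tilde Q_{j_0,j_1}f)\le
\begin{cases}Cn^{-\alpha}&\text{if }r\le p,\\
Cn^{-\alpha}(\ln n)^{(r-p)/(2r)+\ind{\epsilon=0}}&\text{if }r>p.\end{cases}
\]
If $A$ is bounded, Condition~\ref{Cond}~(3) can be dropped, and both $\tau$ and
the bound are uniform over $f\in F_{s,p,q}(K,A)$ and over all fields satisfying
(1) and (2).
\end{theorem}

These results contain Theorems~2.1 and~2.4 of \citet{Krebs}. The latter assumes
$a=4$, an integrability condition on $\tilde h$, and that $I$ is a rectangle with
comparable sides. For $r>p$ it is stated with the logarithmic exponent
$(3r-p)/(2r)=(r-p)/(2r)+1$; the smaller exponent for $\epsilon\ne0$ is already
visible in its proof. Our proof applies without change to soft thresholding,
$\eta_\lambda(y)=\operatorname{sgn}(y)(|y|-\lambda)^+$, whose study is suggested
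in that article.

We comment on the threshold. \citet[Equation~(4.11)]{Krebs} takes $K_0^2$ of the
order $r\ln m/(1-2\alpha)$, where the suppressed factor comes from the variance
constant $A_2$ of his exponential inequality. Here $64\tau^2$ plays the role of
this factor, and the division by $1-2\alpha$ is permitted but unnecessary.

Some factor of this kind is unavoidable, as the following example shows. Take
$r=2$, $p=1$, Haar wavelets on $\R$ and independent observations which are uniform
on $[0,2^{-b}]$. At level $j=j_1-1\ge b$ there are $2^{j-b}$ empirical
coefficients with mean zero and variance $2^b/n$. By Kolmogorov's lower bound
\citep[Theorem~5.2.2]{Stout}, a sum of independent centered terms, each bounded
by $c$ and with total variance one, exceeds $x$ with probability at least
$e^{-x^2}$ if $x$ is large and $cx$ is small. Parseval's identity then shows that
the squared risk is at least $2^{j-b}\lambda_j^2\exp(-K_0^2j2^{-b})$ for large
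$n$. Here $\alpha/s'>1-2\alpha$, so for fixed $K_0$ and large $b$ this exceeds
$n^{-2\alpha}$ by a power of $n$.

\section{Proofs of the theorems in Section~\ref{SecResults}}\label{SecProofs}

The dependence of the data enters the main theorem only through the next
statement, which is proved in Appendix~\ref{AppMoments}.

\begin{proposition}\label{Key}
Assume Condition~\ref{Cond} with $a=2$ and fix $\delta\in(0,1)$. For large $n$
(depending also on $\delta$), all $0\le k<m$, all $j$ with $m^j\le n^{1-\delta}$
and all real $u\in[1,\ln^2n]$,
\[
\sum_{\gamma\in\Z^d}\E|\xi_{k,j,\gamma}|^u\le Cm^j(\tau\sqrt u)^{u-1},
\]
where $C$ does not depend on $u$.
\end{proposition}

The function $\Psi_{k,j,\gamma}$ is bounded by $Cm^{j/2}$ and vanishes outside
the cell $D_{j,\gamma}\coloneqq M^{-j}(\gamma+[0,L]^d)$. The cells of level $j$
have volume $L^dm^{-j}$, and each point lies in at most $(L+1)^d$ of them.
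Therefore, for every sequence $c=(c_\gamma)$,
\begin{equation}\label{Synthesis}
\Big\lVert\sum_\gamma c_\gamma\Psi_{k,j,\gamma}\Big\rVert_r
\le Cm^{j(1/2-1/r)}\norm c_{\ell^r},
\end{equation}
and this holds for $r=\infty$ as well. Moreover, since $M^{-j}\to0$, the
diameters of all cells are bounded by one number $\Delta$.

Two reductions apply to both theorems. Firstly, \eqref{Besov} and
\eqref{Synthesis} with $r=\infty$ give
$\norm f_\infty\le CK\sum_{j\ge0}m^{-j(s-1/p)}\le CK$, with $C$ independent of
$h$. If $A$ is bounded, then $CK$ times the indicator of a centered ball
containing $A$ is an admissible $h$ for the whole class and for every $a$. So the
uniform statements follow from the others.

Secondly, we may assume that $n$ is large. Indeed,
$\norm f_r\le\norm h_\infty^{1-1/r}$ and
$\norm{\hat\upsilon_{k,j,\cdot}}_{\ell^1}\le Cm^{j/2}$, so by \eqref{Synthesis}
the risks are bounded while $n$ is bounded.

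\begin{proof}[Proof of Theorem~\ref{ThmLinear}]
If $r\ge p$, then
$\norm{\upsilon_{k,j,\cdot}}_{\ell^r}\le\norm{\upsilon_{k,j,\cdot}}_{\ell^p}$. If
$r<p$, the cells meeting $A$ lie within distance $\Delta$ of the bounded set $A$.
By comparing volumes, there are at most $Cm^j$ of them at level $j$, and
H\"older's inequality gives
$\norm{\upsilon_{k,j,\cdot}}_{\ell^r}\le
Cm^{j(1/r-1/p)}\norm{\upsilon_{k,j,\cdot}}_{\ell^p}$. In both cases \eqref{Besov}
and \eqref{Synthesis} yield, for every $j$,
\begin{equation}\label{Bias}
\norm{f-P_jf}_r\le C\sum_{i\ge j}m^{-is'}\le Cm^{-js'}.
\end{equation}
Next, let $m^j\le n^{1-\delta}$. Then $\sum_\gamma\E|\xi_{0,j,\gamma}|^r\le Cm^j$.
For $a=2$ this is Proposition~\ref{Key} with $u=r$, and for $a=1$ it is
Proposition~\ref{PropTails}. Hence, by \eqref{Synthesis},
\begin{equation}\label{Linear}
\cR(\tilde P_jf-P_jf)\le C(m^j/n)^{1/2}.
\end{equation}
For $m^j\simeq n^{1/(2s'+1)}$ both \eqref{Bias} and \eqref{Linear} are at most
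$Cn^{-s'/(2s'+1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmHard}]
If $r\le p$, then $s'=s$, $\alpha=s/(2s+1)$ and $j_0=j_1$, so the claim is the
case $a=2$ of Theorem~\ref{ThmLinear}. Let $r>p$. The identity
$s'(2s+1)-s(2s+1-2/p)=2\epsilon/(pr)$ shows that $\alpha$ is the smaller of the
two expressions in its definition. Both are at least $s'/(2s'+1)$, because
$s-1/p\le s'\le s$. Thus
\[
0<1-2\alpha\le\alpha/s'\le(2s+1-2/p)^{-1}\eqqcolon1-\delta<1 .
\]
For large $n$ we therefore have $1\le j_0\le j_1$ and $m^{j_1}\le n^{1-\delta}$.
By \eqref{Bias} and \eqref{Linear}, both $\norm{f-P_{j_1}f}_r$ and
$\cR(\tilde P_{j_0}f-P_{j_0}f)$ are at most $Cn^{-\alpha}$.

For the levels in between, we use that for all real $\upsilon$ and $z$
\begin{equation}\label{Scalar}
|\eta_\lambda(\upsilon+z)-\upsilon|
\le3\min(|\upsilon|,\lambda)+3|z|\,\ind{|z|>\lambda/2}.
\end{equation}
Indeed, the left side is always at most $|z|+\lambda$. This proves
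\eqref{Scalar} if $|z|>\lambda/2$, and also if $|z|\le\lambda/2<|\upsilon|$. In
the remaining case $|\upsilon+z|\le\lambda$, and the left side equals
$|\upsilon|\le\lambda/2$. Now \eqref{Synthesis}, \eqref{Scalar} and Minkowski's
inequality give
\[
\cR(f-\tilde Q_{j_0,j_1}f)\le Cn^{-\alpha}
+C\sum_{k=1}^{m-1}\sum_{j=j_0}^{j_1-1}m^{j(1/2-1/r)}
\big(n^{-1/2}V_{k,j}^{1/r}+B_{k,j}^{1/r}\big),
\]
where, with $x_j\coloneqq K_0\sqrt j/2$,
\[
V_{k,j}\coloneqq\sum_\gamma\E\big[|\xi_{k,j,\gamma}|^r\,\ind{|\xi_{k,j,\gamma}|>x_j}\big],
\qquad
B_{k,j}\coloneqq\sum_\gamma\min(|\upsilon_{k,j,\gamma}|,\lambda_j)^r .
\]

Consider $V_{k,j}$ and take $u\coloneqq2rj\ln m$. Then
$r\le u\le2r\ln n\le\ln^2n$, and the assumption on $K_0$ gives
$\tau\sqrt u\le x_j/\sqrt8\le x_j/e$. By Proposition~\ref{Key},
\[
V_{k,j}\le x_j^{r-u}\sum_\gamma\E|\xi_{k,j,\gamma}|^u
\le Cm^jx_j^{r-1}e^{-u}\le Cm^jj^{r/2}m^{-2rj}.
\]
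These terms contribute at most
$Cn^{-1/2}\sum_{j\ge1}\sqrt j\,m^{-3j/2}\le Cn^{-\alpha}$.

Consider $B_{k,j}$. Since
$B_{k,j}\le\lambda_j^{r-p}\norm{\upsilon_{k,j,\cdot}}_{\ell^p}^p$, it follows from
\eqref{Besov} that these terms contribute at most
\[
C\Big(\frac{\ln n}n\Big)^{(r-p)/(2r)}\ \sum_{j=j_0}^{j_1-1}m^{-j\epsilon/r}.
\]
Put $b\coloneqq2s+1$ if $\epsilon\ge0$, so that $m^{j_0}\simeq n^{1/b}$, and
$b\coloneqq2s+1-2/p$ if $\epsilon<0$, so that $m^{j_1}\simeq n^{1/b}$. The
geometric sum is then at most $Cn^{-\epsilon/(rb)}(\ln n)^{\ind{\epsilon=0}}$. In
both cases $(r-p)/2+\epsilon/b=r\alpha$, which gives the stated rate.
\end{proof}

\appendix

\section{Moment inequalities for dependent sums}\label{AppMoments}

Fix $k,j,\gamma$ and abbreviate
\[
g\coloneqq\Psi_{k,j,\gamma},\qquad X_t\coloneqq g(Z(t))-\E g(Z(t)),\qquad
S(J)\coloneqq\sum_{t\in J}X_t,\qquad h_{j,\gamma}\coloneqq\sup_{D_{j,\gamma}}h .
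\]
Then $\xi\coloneqq\xi_{k,j,\gamma}=S(I)/\sqrt n$. We have $|X_t|\le Cm^{j/2}$ and
$\E X_t^2\le\int g^2f\le h_{j,\gamma}$. For random variables, $\norm\cdot_u$
denotes the norm of $L^u(\p)$. The two lemmas hold under Condition~\ref{Cond}
with any $a$.

\begin{lemma}\label{LemVar}
For every finite $J\subseteq\Z^N$ we have $\E S(J)^2\le Ch_{j,\gamma}^{1/2}|J|$.
In particular, $\E S(J)^2\le\sigma^2|J|$ for a constant $\sigma>0$ which depends
only on the wavelets, $N$, $c_0$, $c_1$, $h_0$ and $\norm h_\infty$.
\end{lemma}

\begin{proof}
For $t\ne t'$, the quantity $|\E X_tX_{t'}|$ is bounded by each of
\[
h_{j,\gamma},\qquad h_0\Big(\int|g|\Big)^2\le Cm^{-j},\qquad
Cm^j\alpha_Z(\norm{t-t'}_\infty).
\]
These bounds follow from the Cauchy--Schwarz inequality,
Condition~\ref{Cond}~(2) and \eqref{Cov}, respectively. Their geometric mean with
weights $\frac12,\frac14,\frac14$ gives
\[
|\E X_tX_{t'}|\le Ch_{j,\gamma}^{1/2}\,\alpha_Z(\norm{t-t'}_\infty)^{1/4},
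\]
which is summable over $t'\in\Z^N\setminus\{t\}$. For the diagonal terms use
$\E X_t^2\le\norm h_\infty^{1/2}h_{j,\gamma}^{1/2}$.
\end{proof}

\begin{lemma}\label{LemHigh}
Put $\tau\coloneqq2^{N+2}\sigma$ and fix $\delta\in(0,1)$. For large $n$, if
$m^j\le n^{1-\delta}$, then $\norm\xi_{2w}\le\tau\sqrt w$ for all integers
$1\le w\le\ln^2n$.
\end{lemma}

\begin{proof}
Let $\ell\coloneqq\lceil\ln^4n\rceil$. Tile $\Z^N$ by the cubes
$\ell z+\{0,\dots,\ell-1\}^N$, $z\in\Z^N$, and sort them into $2^N$ families
according to $z$ modulo $2$. Distinct cubes of one family are at distance greater
than $\ell$. Fix a family, let $J_1,\dots,J_\nu$ be the nonempty intersections of
its cubes with $I$, and put $U_i\coloneqq S(J_i)/(\sigma\sqrt n)$. By Minkowski's
inequality it suffices to show that $\norm{\sum_iU_i}_{2w}\le4\sqrt w$. We have
$\nu\le n$, and $\sum_i\E U_i^2\le1$ by Lemma~\ref{LemVar}. For large $n$,
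\[
|U_i|\le C\ell^Nn^{-\delta/2}\le1/\ln n\le w^{-1/2}\le1 .
\]

Let $T\coloneqq\sum_iU_i^*$, where the $U_i^*$ are independent and $U_i^*$ has the
law of $U_i$. Multiply out $(\sum_iU_i)^{2w}$ into $\nu^{2w}$ products. Each is a
product of powers of at most $2w$ distinct $U_i$. Split off these powers one at a
time with \eqref{Cov}. As all factors are bounded by one, the expectation of the
product differs from that of the corresponding product of the $U_i^*$ by at most
$8w\,\alpha_Z(\ell)$. Hence, for large $n$,
\[
\Big|\E\Big(\sum_iU_i\Big)^{2w}-\E T^{2w}\Big|\le8w\,n^{2w}\alpha_Z(\ell)
\le8c_0(\ln^2n)\exp(2\ln^3n-c_1\ln^4n)\le1 .
\]
Since $e^x\le1+x+x^2$ for $|x|\le1$, we have
$\E e^{\pm\sqrt wT}\le\prod_i(1+w\E U_i^2)\le e^w$. Since
$x^{2w}\le(2w)!\cosh x$, this gives $\E T^{2w}\le(2w)!\,w^{-w}e^w\le(4ew)^w$.
Finally, $(4ew)^w+1\le(16w)^w$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Key}]
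Let $w\coloneqq\lfloor u\rfloor$, so that $2u-2\le2w$. The Cauchy--Schwarz
inequality and the two lemmas give
\[
\E|\xi|^u\le\norm\xi_2\,\norm\xi_{2w}^{u-1}\le Ch_{j,\gamma}^{1/4}(\tau\sqrt u)^{u-1}.
\]
It remains to sum over $\gamma$. The function
$h^*(x)\coloneqq\sup\{h(y):\norm{y-x}_2\le\Delta\}$ is bounded, and
$h^*(x)\le h(x/2)$ for $\norm x_2\ge2\Delta$. So $(h^*)^{1/(2a)}$ is integrable.
On the cell $D_{j,\gamma}$ we have $h^*\ge h_{j,\gamma}$, and therefore
\begin{equation}\label{Riemann}
\sum_\gamma h_{j,\gamma}^{1/(2a)}
\le L^{-d}m^j\sum_\gamma\int_{D_{j,\gamma}}(h^*)^{1/(2a)}\le Cm^j .
\end{equation}
The case $a=2$ completes the proof.
\end{proof}

\section{The question of heavier tails}\label{AppTails}

This appendix supplies the case $a=1$ of Theorem~\ref{ThmLinear}. We keep the
notation of Appendix~\ref{AppMoments}. The proof splits a set of sites by random
signs, an idea used by \citet{Bradley} and \citet{BS}, and then argues as in the
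classical weak symmetrization inequality.

\begin{proposition}\label{PropTails}
Assume Condition~\ref{Cond} with $a=1$ and fix $\delta\in(0,1)$. For large $n$ and
$m^j\le n^{1-\delta}$ we have $\sum_\gamma\E|\xi_{k,j,\gamma}|^r\le Cm^j$.
\end{proposition}

\begin{proof}
H\"older's inequality and Lemma~\ref{LemHigh} give
$\E|\xi|^r\le\norm\xi_{4/3}\norm\xi_{4\lceil r\rceil}^{r-1}\le C\norm\xi_{4/3}$.
By \eqref{Riemann} it suffices to show that
$\norm\xi_{4/3}\le Ch_{j,\gamma}^{1/2}$. This is clear if $h_{j,\gamma}=0$.
Otherwise put $Y_t\coloneqq X_t/\sqrt{nh_{j,\gamma}}$ and
$Y\coloneqq\sum_{t\in I}Y_t$. Then $\sum_{t\in I}\E Y_t^2\le1$, and we must show
that $\norm Y_{4/3}\le C$.

Let $\ell\ge1$ be any integer and split $I$ into its $\ell^N$ residue classes
modulo $\ell$. For a class $J$, the average of $\E(\sum_{t\in J}\pm Y_t)^2$ over
all choices of signs is at most one. So $J$ can be split into two parts whose
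sums $U$ and $W$ satisfy $\E(U-W)^2\le1$. These parts are at distance at least
$\ell$. If $\mu$ is a median of $W$ and $x>0$, then
\[
\tfrac12\p(U>\mu+x)\le\p(U>\mu+x)\,\p(W\le\mu)\le\p(U-W>x)+\alpha_Z(\ell).
\]
Adding the same bound for the lower tail gives
$\p(|U-\mu|>x)\le2x^{-2}+4\alpha_Z(\ell)$. The roles of $U$ and $W$ can be
exchanged. Thus $Y$ lies within $2\ell^Nx$ of a constant, except with probability
at most $2\ell^N(2x^{-2}+4\alpha_Z(\ell))$.

Let $Y'$ be an independent copy of $Y$ and take $x=\ell^{5N}$. We obtain
$\p(|Y-Y'|>4\ell^{6N})\le C\ell^{-9N}$ for every $\ell\ge1$, and hence
$\p(|Y-Y'|>y)\le Cy^{-3/2}$ for every $y>0$. As $Y'$ is centered, Jensen's
inequality yields $\E|Y|^{4/3}\le\E|Y-Y'|^{4/3}\le C$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bakhtin and Bulinski(1997)]{BB}
Yu.~Yu. Bakhtin and A.~V. Bulinski. Moment inequalities for sums of dependent
multiindexed random variables. \emph{Fundam. Prikl. Mat.}, 3(4):1101--1108, 1997.

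\bibitem[Bradley(1992)]{Bradley}
R.~C. Bradley. On the spectral density and asymptotic normality of weakly
dependent random fields. \emph{J. Theoret. Probab.}, 5:355--373, 1992.

\bibitem[Bryc and Smole\'nski(1993)]{BS}
W.~Bryc and W.~Smole\'nski. Moment conditions for almost sure convergence of
weakly correlated random variables. \emph{Proc. Amer. Math. Soc.},
119:629--635, 1993.

\bibitem[Delyon and Juditsky(1996)]{DJ}
B.~Delyon and A.~Juditsky. On minimax wavelet estimators.
\emph{Appl. Comput. Harmon. Anal.}, 3:215--228, 1996.

\bibitem[Donoho et~al.(1996)]{DJKP}
D.~L. Donoho, I.~M. Johnstone, G.~Kerkyacharian and D.~Picard. Density estimation
by wavelet thresholding. \emph{Ann. Statist.}, 24(2):508--539, 1996.

\bibitem[Doukhan and Louhichi(1999)]{DL}
P.~Doukhan and S.~Louhichi. A new weak dependence condition and applications to
moment inequalities. \emph{Stochastic Process. Appl.}, 84:313--342, 1999.

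\bibitem[Gannaz and Wintenberger(2010)]{GW}
I.~Gannaz and O.~Wintenberger. Adaptive density estimation under weak dependence.
\emph{ESAIM Probab. Stat.}, 14:151--172, 2010.

\bibitem[Kerkyacharian and Picard(1992)]{KP}
G.~Kerkyacharian and D.~Picard. Density estimation in Besov spaces.
\emph{Statist. Probab. Lett.}, 13:15--24, 1992.

\bibitem[Krebs(2016)]{Krebs}
J.~T.~N. Krebs. Nonparametric density estimation for spatial data with wavelets.
arXiv:1609.06830, 2016.

\bibitem[Li(2015)]{Li}
L.~Li. Nonparametric adaptive density estimation on random fields using wavelet
method. \emph{Statist. Probab. Lett.}, 96:346--355, 2015.

\bibitem[Stout(1974)]{Stout}
W.~F. Stout. \emph{Almost Sure Convergence}. Academic Press, New York, 1974.

\bibitem[Tran(1990)]{Tran}
L.~T. Tran. Kernel density estimation on random fields.
\emph{J. Multivariate Anal.}, 34(1):37--53, 1990.

\bibitem[Tribouley and Viennet(1998)]{TV}
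K.~Tribouley and G.~Viennet. $L_p$ adaptive density estimation in a $\beta$
mixing framework. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.},
34(2):179--208, 1998.

\bibitem[Valenzuela-Dom\'inguez et~al.(2017)]{VKF}
E.~Valenzuela-Dom\'inguez, J.~T.~N. Krebs and J.~E. Franke. A Bernstein
inequality for spatial lattice processes. arXiv:1702.02023, 2017.

\end{thebibliography}

\end{document}
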